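# Efficient adaptive estimation for a semiparametric model of mixture with group-specific unknown components

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture with known varying concentrations is observed in $N$ groups of a fixed size. Some components are parametric, some are unknown and common to all groups, and each group may have unknown components of its own. We assume a regular parametric part, a regular and non-degenerate design, and a uniformly $\sqrt N$-consistent pilot estimator. We find the exact local asymptotic minimax risk for the Euclidean parameter, with neighborhoods defined through the empirical distribution of the group-specific components, and construct an adaptive estimator that attains it. The unknown components need not have densities.

*Key words and phrases.* Mixture with varying concentrations, incidental parameters, estimating equations, local asymptotic minimax bound.

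## 1. Introduction

Suppose that a characteristic of voters is recorded in a survey. Ballots are secret, but the probability that a respondent supports each candidate is known. For a national party one may assume that the characteristic has the same distribution in all districts, and perhaps that this distribution is normal. A local candidate stands in a single district and brings a new unknown distribution into the model. If only a few people are interviewed in each district, the number of unknown distributions is proportional to the sample size, and the local ones cannot be estimated consistently.

We describe such data by independent observations $\xi_{j,i}$, where $j=1,\dots,N$ is the group and $i=1,\dots,n$ is the position in the group:

$$
\xi_{j,i}\sim\sum_{k=1}^K p_{j,i}^kF_k(\cdot\,;\vartheta)+\sum_{m=K+1}^M p_{j,i}^mF_m+\sum_{s=1}^r q_{j,i}^sG_{j,s}. \tag{1}
$$

The numbers $n,K,M,r$ are fixed and the concentrations $p,q$ are known. The common components $F_m$, $m>K$, and the local components $G_{j,s}$ are arbitrary probability measures. The parameter to be estimated is $\vartheta\in\Theta\subset\mathbb R^d$.

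Doronin [7, Theorems 3.5 and 3.9] treats the case $n=1$, $r=0$. His adaptive estimator is asymptotically normal and is the best among the generalized estimating equation (GEE) estimators built from a given finite basis. Under conditions (a1)–(a4) below, we improve this result in two respects.

1. Our estimator is locally asymptotically minimax among all estimators. For $n=1$, $r=0$ its dispersion matrix does not exceed that of any GEE estimator, and the gain can be arbitrarily large.
2. We allow $r\ge1$, so that the mixture has $M+rN$ components. The usual information bound is then unattainable in general, and estimating equations that are additive in the observations can lose an arbitrarily large factor. The exact bound is attained by equations containing products of observations from one group.

The GEE theory for varying concentrations is developed in [6, 7, 10]. Ma and Wang [9] construct efficient estimators of the distribution functions of a fixed number of nonparametric components. Fan, Ke, and Shi [8] obtain rates of density estimation when the number of components grows much more slowly than the sample size.

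For $r\ge1$, model (1) has incidental parameters in the sense of Neyman and Scott [11]. Comparing fixed incidental parameters with random ones is an established idea [1, 2, 12, 13]. Moment conditions free of individual effects are studied in [3, 4]. The use of multinomial approximations and growing families of moments to reach an efficiency bound goes back to Chamberlain [5]. Our contribution is an explicit family of such moments for model (1) and a proof that no estimator improves on it. A randomization argument removes all conditions on the densities and supports of the unknown components.

Section 2 recalls earlier results. The bound and the estimator are obtained in Section 3. Section 4 contains examples.

## 2. A survey of earlier results

The observations take values in a separable metric space $\mathfrak X$. Let $A_1,A_2,\dots$ enumerate a countable algebra that generates its Borel sets. The design of group $j$ is the $n\times(M+r)$ stochastic matrix $z_j=(p_j,q_j)$. Designs and unknown components may depend on $N$. Symmetric matrices are compared in the Loewner order.

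The parametric part is assumed to be regular.

**(a1)** The set $\Theta$ is open. The measures $F_k(\cdot\,;t)$, $k\le K$, have densities $f_k(\cdot\,;t)$ with respect to a $\sigma$-finite measure $\mu$, and $t\mapsto\sqrt{f_k(\cdot\,;t)}\in L^2(\mu)$ is continuously differentiable. The sum of the $K$ Fisher information matrices is non-degenerate for every $t$.

We write $\ell_k$ for the score and $\dot F_k=\ell_kF_k$ for the derivative of $F_k$ in $t$.

Let $n=1$, $r=0$, and let the empirical distribution of the rows $p_j$ converge weakly to $\pi$. Suppose that $\Gamma=\int p^Tp\,d\pi$ is invertible, and let $a(p)=p\Gamma^{-1}$ be the limiting minimax weights. The GEE estimator with square integrable estimating functions $g^k\colon\mathfrak X\to\mathbb R^d$ (taken at $t=\vartheta$) has the dispersion matrix $D[g]=V^{-1}Z(V^{-1})^T$, where

$$
V=\sum_{k=1}^K\int g^k\ell_k^T\,dF_k,\qquad
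Z=\int\operatorname{Cov}_p\Big[\sum_{k=1}^Ka^k(p)g^k(\xi)\Big]\pi(dp). \tag{2}
$$

A lower bound for these matrices is found in [6]. The estimator of [7] attains their minimum over a given finite-dimensional space of functions $g^k$.

By a *loss function* we mean a bounded, continuous, even function $w\colon\mathbb R^d\to[0,\infty)$ with convex sublevel sets. Put $\bar w(D)=\int w\,d\mathcal N(0,D)$. By Anderson's lemma, $\bar w$ is non-decreasing in $D$.

**Theorem 2.1** (Hájek–Le Cam; see [14, Theorem 3.11.5]). *Suppose that, for every $h\in\mathbb R^d$,*
$$\log\frac{dP_{N,h}}{dP_{N,0}}=h^T\zeta_N-\tfrac12h^TIh+o_P(1),\qquad \zeta_N\xrightarrow{W}\mathcal N(0,I)$$
*under $P_{N,0}$. Let $I'\ge I$ be positive definite. Then, for all estimators $\hat h_N$ and every loss function,*
$$\sup_{H\text{ finite}}\ \liminf_{N\to\infty}\ \max_{h\in H}\mathsf E_{N,h}\,w(\hat h_N-h)\ge\bar w(I'^{-1}).$$

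The usual statement has $I'=I$. The general case follows by adjoining an independent Gaussian observation with information $I'-I$.

For a signed or vector measure $\sigma\ll P$, put $\|\sigma\|_P^2=\int|d\sigma/dP|^2\,dP$. This quantity is jointly convex and positively homogeneous in $(\sigma,P)$. It does not increase if $P$ is increased, or if the same Markov kernel is applied to $\sigma$ and $P$.

## 3. Adaptive estimation

Let $\mathcal M_L$ be the space of polynomials in a matrix $y\in\mathbb R^{n\times L}$ that are affine in each row of $y$. Put

$$
\mathcal U_L(q)=\{u\in\mathcal M_L:\ u(qg)=0\text{ for all }g\in\mathbb R^{r\times L}\}.
$$

Let $\Omega(q)$ be the orthogonal projection of $\mathbb R^n$ onto the orthogonal complement of the columns of $q$. If $r=0$, then $qg=0$ and $\Omega(q)=\mathbb I$. We impose three more conditions.

**(a2)** All $z_j$ belong to a compact set $\mathcal Z$ of stochastic matrices on which $\operatorname{rank}q$ and each of the functions $\dim\mathcal U_L(q)$, $L\ge1$, are locally constant.

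**(a3)** The empirical distribution of $z_1,\dots,z_N$ converges weakly to a measure $\pi$, and $\Gamma=\int p^T\Omega(q)p\,d\pi$ is non-degenerate.

**(a4)** There is an estimator $\tilde\vartheta_N\in\Theta$ for which $\sqrt N(\tilde\vartheta_N-t)$ is bounded in probability, uniformly over true values $t$ in compact subsets of $\Theta$ and over all unknown components.

*Remark 3.1.* Condition (a2) holds if $q_j$ takes finitely many values, in particular if $r=0$. It also holds if $r=1$ and the non-zero entries of the $q_j$ are bounded away from zero. Indeed, the polynomials $g\mapsto u(qg)$, $u\in\mathcal M_L$, are then exactly those whose degree is at most the number of non-zero entries of $q$.

*Remark 3.2.* Let $\Gamma_N=N^{-1}\sum_jp_j^T\Omega(q_j)p_j$. The weighted empirical measures

$$
(\tilde F_m(A))_{m\le M}=\Gamma_N^{-1}\frac1N\sum_{j=1}^Np_j^T\Omega(q_j)\,(\mathbf 1_A(\xi_{j,i}))_{i\le n} \tag{3}
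$$

are unbiased, and their variances are uniformly $O(1/N)$.

This gives (a4) under an identifiability condition. The map $\Psi(t)=(2^{-l}F_k(A_l;t))_{k\le K,\,l\ge1}$ into $\ell^2$ is continuously differentiable and has an injective derivative. Hence it is locally bi-Lipschitz. Suppose that it is a homeomorphism onto its image, and let $\tilde\Psi$ be its estimate based on (3). A measurable $\tilde\vartheta_N$ that minimizes $\|\tilde\Psi-\Psi(\cdot)\|$ up to $N^{-1/2}$ satisfies $\|\Psi(\tilde\vartheta_N)-\Psi(t)\|=O_P(N^{-1/2})$ uniformly. Therefore it satisfies (a4).

We now define the risk. Put $\rho(G,G')=\sum_l2^{-l}|G(A_l)-G'(A_l)|$. Equip the set of pairs $(z,G)$, where $G=(G_1,\dots,G_r)$, with the metric $|z-z'|+\sum_s\rho(G_s,G_s')$. Let $W_1$ be the corresponding Kantorovich distance.

**Definition 3.3.** A *limit point* is a collection $\omega_0=(\vartheta,(F_m)_{m>K},\Pi)$, where $\Pi$ is any distribution of $(z,G)$ with first marginal $\pi$. For a configuration $\omega=(t,(F'_m)_{m>K},(G_j)_{j\le N})$ of model (1), put

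$$
\mathrm d(\omega,\omega_0)=|t-\vartheta|+\sum_{m>K}\rho(F_m',F_m)+W_1\Big(\frac1N\sum_j\delta_{(z_j,G_j)},\,\Pi\Big).
$$

The *local risk* of an estimator $T_N$ is
$$R_N(T_N,\eta)=\sup_{\mathrm d(\omega,\omega_0)<\eta}\mathsf E_\omega\, w\big(\sqrt N(T_N-t)\big).$$

The symbol $\mathsf E_0$ refers to a single group drawn from (1) with components $F_k(\cdot\,;\vartheta)$, $F_m$, and with $(z,G)\sim\Pi$.

### 3.1. Unbiased estimating functions

Let $e\colon\mathfrak X\to\mathbb R^L$ be bounded and measurable. For a group $\xi_1,\dots,\xi_n$, let $Y$ be the matrix with rows $e(\xi_i)$. Put $\varphi=(\int e\,dF_m)_{m>K}$ and $\theta=(t,\varphi)$. Let $\Phi(\theta)\in\mathbb R^{M\times L}$ have rows $\int e\,dF_m$, $m\le M$. We regard $\varphi$ as a free Euclidean parameter.

An *estimating function* is a pair $(e,u)$, where $z\mapsto u(z;\cdot)\in\mathcal U_L(q)$ is continuous on $\mathcal Z$. Its value on a group is $\psi(\theta)=u(z;Y-p\Phi(\theta))$. The rows of $Y$ are independent and $u$ is affine in each row. Thus, if $\theta$ is the true value and $g=(\int e\,dG_s)_{s\le r}$, then

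$$
\mathsf E\,\psi(\theta')=u\big(z;\ p(\Phi(\theta)-\Phi(\theta'))+qg\big). \tag{4}
$$

In particular, $\mathsf E\psi(\theta)=0$ for all local components.

By (4), $-\mathsf E\,\partial_\theta\psi$ equals the derivative of the expectation with respect to the true parameter, the function $\psi$ being held fixed. The Fisher information of a group about $t$ has trace at most $n\max_k\|\dot F_k\|^2_{F_k}$. The Cauchy–Schwarz inequality therefore gives

$$
|\mathsf E\,\partial_t\psi|^2\le n\max_k\|\dot F_k\|_{F_k}^2\ \mathsf E\psi^2. \tag{5}
$$

At a limit point, we call $-\mathsf E_0\partial_\theta\psi$ the *slope* of the estimating function and $\mathsf E_0\psi^2$ its *variance*.

Let $\Theta_L$ be the set of $t\in\Theta$ such that $|t|\le L$, $\operatorname{dist}(t,\Theta^c)\ge1/L$, and
$$\sum_{k\le K}\sum_{l\le L}\dot F_k(A_l;t)\dot F_k(A_l;t)^T\ge L^{-1}\mathbb I.$$
These sets are compact and increasing. Their interiors cover $\Theta$ by (a1), because a signed measure that vanishes on all $A_l$ is zero.

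**Lemma 3.4.** *Let $\vartheta\in\Theta_{L_0}$, and let $(e,u)$ have slope $(c^T,0)+\delta$. Append $\mathbf 1_{A_1},\dots,\mathbf 1_{A_{L_0}}$ to $e$, unless they are already present. Then the slope can be made equal to $(c^T,0)$ by adding to $u$ a linear combination of the entries of $p^T\Omega(q)y$ with coefficients bounded by $C|\delta|$. The constant $C$ does not depend on $(e,u)$.*

*Proof.* These entries are estimating functions, since $\Omega(q)q=0$ and $\Omega$ is continuous on $\mathcal Z$. The $(m,l)$ entry of $\Gamma^{-1}p^T\Omega(q)y$ has slope $\partial_\theta\Phi_{ml}$. For $m>K$ these slopes are the coordinate vectors of $\varphi$. For $m\le K$ and the columns of the indicators, they span the directions of $t$. □

### 3.2. The optimal dispersion matrix

Let $\mathsf P_l(q)$ be the orthogonal projection of $\mathcal M_l$ onto $\mathcal U_l(q)$, the monomials being taken as an orthonormal basis. The space $\mathcal U_l(q)$ is the kernel of a matrix that is continuous in $q$. By (a2), $\mathsf P_l$ is therefore continuous on $\mathcal Z$.

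The *basis of level $L$* uses $e^{(L)}=(\mathbf 1_{A_1},\dots,\mathbf 1_{A_L})$. It is the column $u^{(L)}$ that consists of

- the entries of $p^T\Omega(q)y$;
- all products $\chi(z)\,\mathsf P_l(q)v$, where $l\le L$, $v$ is a monomial of $\mathcal M_l$ in the first $l$ columns of $y$, and $\chi$ is a monomial in $z$ of degree at most $L$.

These bases are nested. Write $\psi^{(L)}$ for the value of $u^{(L)}$ on a group, and put

$$
\mathbb V_L=-\mathsf E_0\partial_\theta\psi^{(L)},\qquad \mathbb Z_L=\mathsf E_0\psi^{(L)}\psi^{(L)T},\qquad E=(\mathbb I_{d\times d}\ \ 0).
$$

If $\vartheta\in\Theta_L$, then $\mathbb V_L$ has full column rank by the proof of Lemma 3.4. Define the symmetric matrix $D_L$ by

$$
c^TD_Lc=\min\{b^T\mathbb Z_Lb:\ b^T\mathbb V_L=c^TE\}. \tag{6}
$$

**Lemma 3.5.** *Let (a1)–(a3) hold. The matrices $D_L$ decrease to a positive definite matrix $D^*=D^*(\omega_0)$. Moreover, $c^TD^*c$ is the infimum of the variances of all estimating functions with slope $(c^T,0)$.*

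*Proof.* A feasible vector in (6), padded with zeros, is feasible at every higher level. Hence $D_L$ decreases. The limit is positive definite by (5).

Let $(e,u)$ have slope $(c^T,0)$. Approximate $e$ by uniformly bounded simple functions $e'$ over the algebra $\{A_l\}$, in $L^1$ of the finite measure $\sum_mF_m+\int\sum_sG_s\,d\Pi$. By bounded convergence and $\dot F_k\ll F_k$, the slope and variance of $(e',u)$ tend to those of $(e,u)$. Lemma 3.4 restores the slope with a vanishing change of variance.

We may thus assume that $e=e^{(l)}T$ for some matrix $T$ and some $l$ with $\vartheta\in\Theta_l$. Replacing $u(z;y)$ by $u(z;yT)$, we may assume that $e=e^{(l)}$. Approximate the coefficients of $u$ uniformly on $\mathcal Z$ by polynomials, apply $\mathsf P_l(q)$, and use Lemma 3.4 again. The result is a feasible combination $b^Tu^{(L)}$, for some $L$, whose variance is arbitrarily close to that of $(e,u)$. □

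### 3.3. A lower bound for all estimators

Let $\mathcal S$ be a finite partition of $\mathfrak X$, and let $\kappa_S$, $S\in\mathcal S$, be probability measures. We write $\kappa F=\sum_SF(S)\kappa_S$. The next lemma shows that the parametric components can nearly be recovered from grouped data by a single kernel.

**Lemma 3.6.** *Let (a1) hold, let $\mathcal C$ be a finite measurable partition, and let $\varepsilon>0$. There are a finite refinement $\mathcal S$ of $\mathcal C$ and probability measures $\kappa_S$, each concentrated on the cell of $\mathcal C$ that contains $S$, such that at $t=\vartheta$*

$$
\kappa F_k\le(1+\varepsilon/2)F_k,\qquad\|\kappa\dot F_k-\dot F_k\|_{F_k}\le\varepsilon,\qquad k\le K. \tag{7}
$$

*Proof.* In this proof $f_k\le K$ denotes the density of $F_k$ with respect to $\mu_0=K^{-1}\sum_{k\le K}F_k$. Refine $\mathcal C$ by the sets $\{f_k>0\}$ and consider one non-empty cell $C$. If $\mu_0(C)=0$, keep this cell and let $\kappa_C$ be a point mass in it.

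Otherwise, only the indices $k$ with $f_k>0$ on $C$ matter. Let $C_\tau$ be the part of $C$ on which $f_k\ge1/\tau$ and $|\ell_k|\le\tau$ for all such $k$. Fix $\tau_0$ with $\mu_0(C_{\tau_0})>0$ and put $\kappa_0=\mu_0(\cdot\mid C_{\tau_0})$. Then $\kappa_0\le c_0F_k$ for some constant $c_0$.

Split $C_\tau$ into finitely many cells $S$ on which $f_k$ and $\ell_kf_k$ oscillate by at most $\tau^{-2}$, and put $\kappa_S=\mu_0(\cdot\mid S)$. Assign $\kappa_0$ to the null cells and to the cell $C\setminus C_\tau$. On $C$ we obtain

$$
\frac{d\kappa F_k}{dF_k}\le1+\frac1\tau+c_0F_k(C\setminus C_\tau),\qquad
\Big|\frac{d\kappa\dot F_k}{dF_k}-\ell_k\mathbf 1_{C_\tau}\Big|\le\frac1\tau+c_0|\dot F_k(C\setminus C_\tau)|.
$$

Since $\ell_k\in L^2(F_k)$, both inequalities in (7) hold for large $\tau$. □

**Theorem 3.7.** *Let (a1)–(a3) hold. For every limit point, every loss function, and every sequence of estimators $T_N$,*
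$$\lim_{\eta\downarrow0}\liminf_{N\to\infty}R_N(T_N,\eta)\ge\bar w(D^*).$$

*Proof. Grouped data.* Fix $\varepsilon\in(0,1)$. Choose $L_0$ with $2^{-L_0}\le\varepsilon$ and $\vartheta\in\Theta_{L_0}$. Apply Lemma 3.6 to the partition generated by $A_1,\dots,A_{L_0}$. Denote the resulting non-empty cells by $S_0,\dots,S_L$ and take $e=(\mathbf 1_{S_1},\dots,\mathbf 1_{S_L})$. The rows of $\varphi$ and $g$ are identified with measures of total mass one on $\mathcal S$. Constants $C$ may depend on $\varepsilon$ and on the vector $h$ introduced below.

Let $P_{z,g}$ be the distribution of the $n$ cell labels of a group. It is a polynomial in $\Phi(\theta)$. At the value $\theta$ given by $\omega_0$, put

$$
P_z=\int P_{z,g}\,\Pi(dg\mid z),\qquad \dot P_z=\int\partial_\theta P_{z,g}\,\Pi(dg\mid z).
$$

An affine function on $\mathbb R^L$ is determined by its values at $L+1$ affinely independent points. Hence $u\mapsto\psi=u(Y-p\Phi(\theta))$ is a bijection from $\mathcal M_L$ onto the space of all functions on $\mathcal S^n$. It depends continuously on $z$. Let $\mathbb U_z$ be the image of $\mathcal U_L(q)$.

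Write $\langle\psi,P\rangle=\int\psi\,dP$. By (4), $\langle\psi,P_{z,g}\rangle=u(qg)$, which is a polynomial in $g$ of degree at most $n$. The admissible matrices $g$ of cell probabilities form a set with non-empty interior. So we can choose admissible $g^1,\dots,g^A$ whose values determine every such polynomial. Then $\mathbb U_z$ is the annihilator of $P_{z,g^1},\dots,P_{z,g^A}$. For $r=0$ there is a single, empty, matrix $g$.

*The least favorable direction.* Put $\bar q_i=1-\sum_{k\le K}p_i^k$. Let $P_z^\circ$ be the product over $i$ of the distributions
$$S\mapsto\sum_{k\le K}p_i^kF_k(S)+\frac{\bar q_i}{L+1}.$$
Since $\dot F_k\ll F_k$, we have $P_{z,g}\le CP_z^\circ$ and $|\dot P_z|\le CP_z^\circ$. Put $P_z^+=P_z+\varepsilon^{n+1}P_z^\circ$.

Project each coordinate of $d\dot P_z/dP_z^+$ onto $\mathbb U_z$ in $L^2(P_z^+)$, and call the resulting column $s_z$. We take the representative of least Euclidean norm, so that $s_z$ is measurable in $z$. Its $L^2(P_z^+)$ norm is bounded in $z$. Put

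$$
J=\int\langle s_zs_z^T,P_z^+\rangle\,\pi(dz)=\int\langle s_z,\dot P_z\rangle\,\pi(dz).
$$

If $J\beta=0$, then every slope annihilates $\beta$. The linear functions of Lemma 3.4 give $\partial_\theta\Phi\cdot\beta=0$, and so $\beta=0$. Thus $J$ is invertible. Put $D=EJ^{-1}E^T$.

We claim that $D\ge D^*$. The function $c^TEJ^{-1}s_z$ has slope $c^TE$ and variance at most $c^TDc$, but it is only measurable in $z$. Set it equal to zero for those $z$ at which its Euclidean norm is large. Approximate the result in $L^2(\pi)$ by continuous functions of $z$, and apply the Euclidean projection onto $\mathbb U_z$, which is continuous in $z$. Slopes and variances converge under these operations, because $P_z,|\dot P_z|\le CP_z^+$. Lemmas 3.4 and 3.5 prove the claim.

Put $\Lambda=J^{-1}E^TD^{-1}$, so that $E\Lambda=\mathbb I$. For $h\in\mathbb R^d$, let $\sigma_z=(s_z^T\Lambda h)P_z^+$. Then

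$$
\int\|\sigma_z\|_{P_z^+}^2\,\pi(dz)=h^TD^{-1}h\le h^T(D^*)^{-1}h. \tag{8}
$$

The measure $\sigma_z-\dot P_z\Lambda h$ annihilates $\mathbb U_z$. Consequently,

$$
\sigma_z=\dot P_z\Lambda h+\sum_{a=1}^Ah^T\alpha_a(z)\,P_{z,g^a}. \tag{9}
$$

The functions $\alpha_a$ can be chosen measurable and bounded. Indeed, $\sigma_z$ and $\dot P_z$ are bounded in total variation. The matrix with columns $P_{z,g^a}$ is continuous and has locally constant rank by (a2), so its pseudo-inverse is bounded on $\mathcal Z$.

*A submodel on $\mathfrak X$.* Put $\nu=(L+1)^{-1}\sum_S\kappa_S$. For a measure $\gamma$ on $\mathcal S$ let
$$\mathsf T\gamma=(1-\varepsilon)\kappa\gamma+\varepsilon\nu.$$
Couple the empirical distribution of the designs with $\pi$. This gives independent random matrices $z_j'$ whose distributions average exactly to $\pi$ and for which $N^{-1}\sum_j\mathsf E|z_j'-z_j|\to0$. Given the $z_j'$, draw $g_j$ independently from

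$$
(1-N^{-1/4})\,\Pi(\cdot\mid z_j')+\frac{N^{-1/4}}A\sum_a\delta_{g^a}+\frac1{\sqrt N}\sum_ah^T\alpha_a(z_j')\big(\delta_{g^a}-\Pi(\cdot\mid z_j')\big).
$$

This is a probability measure for large $N$. Write $\theta+\Lambda h/\sqrt N=(t,\varphi')$, so that $t=\vartheta+h/\sqrt N$. Consider the random configuration $\omega_h$ with parameter $t$, common components $\mathsf T\varphi_m'$, and local components $\mathsf Tg_{j,s}$. The term $\varepsilon\nu$ makes $\mathsf T\varphi'_m$ non-negative for large $N$.

The kernel $\kappa$ preserves the masses of $A_1,\dots,A_{L_0}$. Hence $\rho(\mathsf TG,G)\le2\varepsilon$ for every probability measure $G$. By the law of large numbers, the empirical distribution of $(z_j,g_j)$ converges weakly, in probability, to the distribution of $(z,g)$ under $\Pi$. Therefore

$$
\mathrm d(\omega_h,\omega_0)\le2(M+r)\varepsilon+o_P(1). \tag{10}
$$

We reveal the $z_j'$ to the statistician and integrate out the $g_j$. The groups remain independent.

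*Local asymptotic normality.* Let $\ell_{k,N}$ be $\ell_k\mathbf 1\{|\ell_k|\le N^{1/8}\}$ minus its $F_k$-mean. By (a1), the squared Hellinger distance between $F_k(\cdot\,;t)$ and $(1+h^T\ell_{k,N}/\sqrt N)F_k$ is $o(1/N)$. The squared Hellinger distance is convex, and it is subadditive over products. Replacing the first measure by the second therefore changes the law of the sample by $o(1)$ in total variation. We make this replacement.

Put $Q_i=\sum_{k\le K}p_i^kF_k+\bar q_i\nu$. At $h=0$, and for every $g$, the law of the $i$th observation of a group lies between $\varepsilon Q_i$ and $(L+1)Q_i$. Expanding the product over $i$ shows that the likelihood ratio of group $j$ is

$$
1+N^{-1/2}h^TX_{j,N}+O(N^{-3/4}),\qquad|X_{j,N}|\le CN^{1/8}.
$$

Both $X_{j,N}$ and the remainder have mean zero at $h=0$.

Given $(z_j,z_j')=(z,z')$, the covariance of $X_{j,N}$ converges, uniformly in $(z,z')$, to a bounded matrix $I(z,z')$. This matrix is obtained by replacing $\ell_{k,N}$ with $\ell_k$ and $N^{-1/4}$ with $0$.

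The matrix $I(z,z')$ is continuous in $z$. To see this, take all densities with respect to $\sum_{k\le K}F_k+\nu$. The density of the group and its derivative in $h$ are polynomials in $z$. Their ratio is at most $C(1+\sum_{i,k}|\ell_k(x_i)|)$ in norm, so the integrand of $I(z,z')$ is continuous in $z$. It is dominated by $C(1+\sum_{i,k}|\ell_k(x_i)|^2f_k(x_i))$, which is integrable.

The average law of the $z_j'$ is exactly $\pi$. Dominated convergence, applied to the modulus of continuity of $I(\cdot,z')$, now gives

$$
\frac1N\sum_j\operatorname{Cov}X_{j,N}\to I_\varepsilon:=\int I(z,z)\,\pi(dz).
$$

The expansion of the logarithm, Chebyshev's inequality, and Lindeberg's theorem yield the hypothesis of Theorem 2.1 with $I=I_\varepsilon$.

*The information of the submodel.* Define

$$
\Xi_i(t)=\sum_{k\le K}p_i^k\big[F_k(\cdot\,;t)-(1-\varepsilon)\kappa F_k(\cdot\,;t)\big]+\varepsilon\bar q_i\nu .
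$$

The measure $\Xi_i=\Xi_i(\vartheta)$ has mass $\varepsilon$, and $\Xi_i\ge\varepsilon Q_i/2$ by (7). Thus $\mathsf R_i(S,\cdot)=(1-\varepsilon)\kappa_S+\Xi_i$ is a Markov kernel. Let $\mathsf R$ be the product of these kernels.

In the submodel, the law of the $i$th observation given $g$ is the image under $\mathsf R_i$ of the $i$th factor of $P_{z,g}$ taken at $(t,\varphi')$, plus $\Xi_i(t)-\Xi_i(\vartheta)$. So, for $z'=z$, the limiting law of a group is $\mathsf RP_z$. By (9), its derivative in the direction $h$ is

$$
\big[\mathsf R\sigma_z-\langle1,\sigma_z\rangle\,\mathsf RP_z\big]+\sum_{i=1}^n(h^T\dot\Xi_i)\otimes(\mathsf RP_z)_{-i}, \tag{11}
$$

where the subscript $-i$ denotes the marginal of the other observations. The squared $\|\cdot\|_{\mathsf RP_z}$ norm of (11) is $h^TI(z,z)h$.

We have $\mathsf RP_z^\circ=\bigotimes_iQ_i\le\varepsilon^{-n}\mathsf RP_z$, and hence $\mathsf RP_z^+\le(1+\varepsilon)\mathsf RP_z$. Centering does not increase a second moment. The squared norm of the bracket in (11) is therefore at most

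$$
\|\mathsf R\sigma_z\|^2_{\mathsf RP_z}\le(1+\varepsilon)\|\mathsf R\sigma_z\|^2_{\mathsf RP_z^+}\le(1+\varepsilon)\|\sigma_z\|^2_{P_z^+}.
$$

Further, $\mathsf RP_z\ge\Xi_i\otimes(\mathsf RP_z)_{-i}$. By (7), the squared norm of the $i$th term of the sum in (11) is at most

$$
|h|^2\|\dot\Xi_i\|_{\Xi_i}^2\le\frac{2|h|^2}\varepsilon\max_k\|\dot F_k-(1-\varepsilon)\kappa\dot F_k\|_{F_k}^2\le2\varepsilon|h|^2\big(1+\max_k\|\dot F_k\|_{F_k}\big)^2.
$$

Together with (8), this gives $I_\varepsilon\le(1+C_1\sqrt\varepsilon)(D^*)^{-1}$, where $C_1$ does not depend on $\varepsilon$.

*Conclusion.* Let $\eta>2(M+r)\varepsilon$. The risk in the submodel is an average of the risks at the configurations $\omega_h$. By (10) and the boundedness of $w$, it is at most $R_N(T_N,\eta)+o(1)$ for each $h$. Theorem 2.1 gives
$$\liminf_NR_N(T_N,\eta)\ge\bar w\big(D^*/(1+C_1\sqrt\varepsilon)\big).$$
It remains to let $\varepsilon\to0$. □

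### 3.4. The adaptive estimator

At level $L$, let $\tilde\theta$ consist of $\tilde\vartheta_N$ and the estimates $\tilde F_m(A_l)$, $m>K$, $l\le L$, from (3). Let $\psi_j^{(L)}$ be the value of the basis on group $j$. Put

$$
\hat\psi(\theta)=\frac1N\sum_j\psi_j^{(L)}(\theta),\qquad
\hat{\mathbb V}=-\partial_\theta\hat\psi(\tilde\theta),\qquad
\hat{\mathbb Z}=\frac1N\sum_j\psi_j^{(L)}(\tilde\theta)\psi_j^{(L)}(\tilde\theta)^T.
$$

As in [7], the coefficients solve a quadratic problem with linear constraints. We add a ridge term and put

$$
B_L(\mathbb V,\mathbb Z)=E\big[\mathbb V^T(\mathbb Z+L^{-1}\mathbb I)^{-1}\mathbb V\big]^{-1}\mathbb V^T(\mathbb Z+L^{-1}\mathbb I)^{-1}.
$$

By the Gauss–Markov theorem, $b^T=c^TB_L(\mathbb V,\mathbb Z)$ minimizes $b^T\mathbb Zb+|b|^2/L$ subject to $b^T\mathbb V=c^TE$. With $\hat B=B_L(\hat{\mathbb V},\hat{\mathbb Z})$, define

$$
\check\vartheta_{N,L}=\tilde\vartheta_N+\hat B\hat\psi(\tilde\theta),\qquad\hat D_{N,L}=\hat B\hat{\mathbb Z}\hat B^T. \tag{12}
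$$

If a matrix to be inverted is singular, we set $\check\vartheta_{N,L}=\tilde\vartheta_N$ and $\hat D_{N,L}=\mathbb I$.

**Theorem 3.8.** *Let (a1)–(a4) hold. There is a sequence $\bar L_N\to\infty$, not depending on the parameter or on the unknown components, with the following property. If $L_N\to\infty$ and $L_N\le\bar L_N$, then $\check\vartheta_N=\check\vartheta_{N,L_N}$ and $\hat D_N=\hat D_{N,L_N}$ satisfy (i)–(iii).*

*(i) Uniformly over true values $t$ in compact subsets of $\Theta$ and over all common and local components,*
$$\hat D_N^{-1/2}\sqrt N(\check\vartheta_N-t)\xrightarrow{W}\mathcal N(0,\mathbb I).$$

*(ii) At every limit point and for every loss function, the bound of Theorem 3.7 is attained:*
$$\lim_{\eta\downarrow0}\limsup_{N\to\infty}R_N(\check\vartheta_N,\eta)=\bar w(D^*).$$

*(iii) If $r=0$ and $\vartheta,F_{K+1},\dots,F_M$ do not depend on $N$, then $\sqrt N(\check\vartheta_N-\vartheta)\xrightarrow{W}\mathcal N(0,D^*)$.*

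*Proof. A fixed level.* For a configuration $\omega$, let $\mathbb V_{N,L}$ and $\mathbb Z_{N,L}$ be the averages over $j$ of $-\mathsf E_\omega\partial_\theta\psi_j^{(L)}$ and $\mathsf E_\omega\psi_j^{(L)}\psi_j^{(L)T}$ at the true $\theta$. Put
$$B_{N,L}=B_L(\mathbb V_{N,L},\mathbb Z_{N,L}),\qquad D_{N,L}=B_{N,L}\mathbb Z_{N,L}B_{N,L}^T.$$
All estimates in this step are uniform over configurations with $t\in\Theta_L$.

By (a4) and (3), $\tilde\theta-\theta=O_P(N^{-1/2})$. The functions $\psi_j^{(L)}$ are polynomials in $\Phi(\theta)$ with uniformly bounded coefficients, and $\Phi$ is continuously differentiable. Chebyshev's inequality and Taylor's formula give

$$
\hat{\mathbb V}-\mathbb V_{N,L}=o_P(1),\qquad\hat{\mathbb Z}-\mathbb Z_{N,L}=o_P(1),\qquad
\hat\psi(\tilde\theta)=\hat\psi(\theta)-\hat{\mathbb V}(\tilde\theta-\theta)+o_P(N^{-1/2}).
$$

The rows of $\mathbb V_{N,L}$ include the derivatives of the entries of $\Gamma_N\Phi$. Its smallest singular value is thus bounded away from zero for large $N$. Hence $B_{N,L}$ is bounded and $\hat B-B_{N,L}=o_P(1)$. Since $\hat B\hat{\mathbb V}=E$, we obtain

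$$
\sqrt N(\check\vartheta_{N,L}-t)=B_{N,L}\frac1{\sqrt N}\sum_j\psi_j^{(L)}(\theta)+o_P(1).
$$

The summands are independent and bounded, and they are centered by (4). Let $d_{BL}$ be the bounded Lipschitz distance. By the central limit theorem,

$$
\Delta_{N,L}:=\sup_{\omega:\ t\in\Theta_L}\Big[d_{BL}\big(\mathcal L_\omega(\sqrt N(\check\vartheta_{N,L}-t)),\,\mathcal N(0,D_{N,L})\big)+\mathsf E_\omega\min\big(1,|\hat D_{N,L}-D_{N,L}|\big)\Big]\to0.
$$

The supremum of an empty set is taken to be zero.

If $r=0$, then $\mathbb V_{N,L}\to\mathbb V_L$ and $\mathbb Z_{N,L}\to\mathbb Z_L$ uniformly, the limits being computed at the same $t$ and $F_m$. This follows from (a3), because the averaged functions are continuous in $(z,\Phi,\partial_\theta\Phi)$ on a compact set. In this case we add to $\Delta_{N,L}$ the supremum of $|D_{N,L}-B\mathbb Z_LB^T|$, where $B=B_L(\mathbb V_L,\mathbb Z_L)$. We still have $\Delta_{N,L}\to0$.

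*Choice of the level.* Let $\bar L_N$ be the largest $L\le N$ with $\max_{l\le L}\Delta_{N,l}\le1/L$, or $1$ if there is none. Then $\bar L_N\to\infty$ and $\Delta_{N,L_N}\to0$.

*Proof of (i).* A compact subset of $\Theta$ is contained in some $\Theta_L$. If $L_N\ge L$ and $b^T\mathbb V_{N,L}=c^TE$, then $b$ padded with zeros is feasible at level $L_N$. Hence

$$
c^TD_{N,L_N}c\le b^T\mathbb Z_{N,L}b+|b|^2/L_N. \tag{13}
$$

One can choose $|b|\le C|c|$, so $D_{N,L_N}$ is uniformly bounded. By (5) and $B_{N,L_N}\mathbb V_{N,L_N}=E$, it is also uniformly positive definite. Thus (i) follows from $\Delta_{N,L_N}\to0$.

*Proof of (ii).* Let $\omega_N$ be configurations with $\mathrm d(\omega_N,\omega_0)\to0$, possibly along a subsequence. Fix $L$ with $\vartheta\in\Theta_L$. The matrices $\mathbb V_{N,L}$ and $\mathbb Z_{N,L}$ are empirical averages of continuous functions of $(z_j,g_j,\Phi,\partial_\theta\Phi)$. They therefore converge to $\mathbb V_L$ and $\mathbb Z_L$.

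Since $\mathbb V_L$ has full column rank, a minimizer in (6) is a limit of vectors feasible for $\mathbb V_{N,L}$. Substitute these vectors into (13), let $N\to\infty$, and then let $L\to\infty$. This gives

$$
\limsup_N c^TD_{N,L_N}c\le c^TD^*c,\qquad c\in\mathbb R^d. \tag{14}
$$

So every subsequential limit law of the normalized error is $\mathcal N(0,D)$ with $D\le D^*$. The upper limit of the risks at $\omega_N$ is then at most $\bar w(D^*)$. By a diagonal argument, the left side of (ii) is the limit of the risks along one such sequence. The opposite inequality is Theorem 3.7.

*Proof of (iii).* If $B\mathbb V_L=E$, then $B\mathbb Z_LB^T\ge D_L\ge D^*$. The term added to $\Delta_{N,L}$ therefore gives $\liminf_Nc^TD_{N,L_N}c\ge c^TD^*c$. Together with (14), this shows that $D_{N,L_N}\to D^*$. □

**Corollary 3.9.** *Let $n=1$, $r=0$, and let (a1) and (a3) hold. Then $D^*\le D[g]$ whenever the $g^k$ are square integrable under all components and the matrix $V$ in (2) is invertible. In particular, $D^*$ does not exceed the dispersion matrix in [7, Theorem 3.9], whatever basis is used there.*

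*Proof.* Take $e=(g^1,\dots,g^K)$ and $u=c^TV^{-1}\sum_ka^k(p)y^k$, where $y^k$ is the block of $y$ that corresponds to $g^k$. Since $\int a^k(p)p^m\,d\pi=\delta_{km}$, the slope is $(c^T,0)$. The variance is $c^TD[g]c$. If $e$ is unbounded, truncate it. The slope and variance converge because $u$ is linear. Now apply Lemmas 3.4 and 3.5. □

## 4. Examples

In both examples $\mathfrak X=\{0,1\}$, $K=1$, and $F_1$ is the Bernoulli distribution with parameter $\vartheta\in(0,1)$. Condition (a4) holds by Remark 3.2.

**Example 4.1** (no local components). Let $n=1$, $r=0$, $M=2$, and let the true $F_2$ be Bernoulli with parameter $1/2$. Let $p^1$ take the values $1$, $1/2$, $0$ equally often. The minimax weights $a^1$ are then $5/2$, $1$, $-1/2$.

Every centered GEE function is a multiple of $x-\vartheta$. The observations with $p^1=0$ alone contribute $\frac13\cdot\frac14\cdot\frac14$ to its dispersion, so $D[g]\ge1/48$. On the other hand, the estimating function that uses only the observations with $p^1=1$ shows that $D^*\le3\vartheta(1-\vartheta)$. The ratio of the best GEE dispersion to $D^*$ therefore tends to infinity as $\vartheta\to0$.

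**Example 4.2** (one local component per group). Let $M=1$, $r=1$, $n=3$. In each group, $\xi_1\sim\frac12F_1+\frac12G$ and $\xi_2,\xi_3\sim G$, where $G$ is Bernoulli with a group-specific parameter $g$.

Put $y_1=\xi_1-\vartheta/2$, $y_2=\xi_2$, and $y_3=\xi_3$. Every estimating function is a function on $\{0,1\}^3$ that is centered for all $g$, so it is represented by an element of $\mathcal U_1(q)$. Symmetrization in $y_2,y_3$ preserves the slope and does not increase the variance. The symmetric elements of $\mathcal U_1(q)$ are spanned by

$$
u_1=2y_1-\tfrac12(y_2+y_3),\qquad u_2=y_1(y_2+y_3)-y_2y_3.
$$

Given $g$, their slopes are $1$ and $g$. If $\bar y_i$ is $y_i$ minus its conditional mean, then
$$u_2=gu_1+\bar y_1(\bar y_2+\bar y_3)-\bar y_2\bar y_3.$$
The last two terms are uncorrelated with $u_1$. Put $v_g=\frac{\vartheta+g}2\big(1-\frac{\vartheta+g}2\big)$ and

$$
V_g=4v_g+\tfrac12g(1-g),\qquad W_g=2v_gg(1-g)+g^2(1-g)^2.
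$$

For every distribution $\Pi$ of $g$ we obtain

$$
D^*=\min\Big\{\int\big[(a+bg)^2V_g+b^2W_g\big]\,d\Pi:\ \int(a+bg)\,d\Pi=1\Big\}. \tag{15}
$$

This formula has two consequences.

*Additive equations can lose an unbounded factor.* Additive estimating functions correspond to $b=0$, and their best dispersion is $\int V_g\,d\Pi$. If $g$ equals $0$ or $1$ with equal probabilities, this is $\frac12+\vartheta-\vartheta^2$. The choice $(a,b)=(2,-2)$ in (15) gives $D^*\le2\vartheta(2-\vartheta)$, which tends to zero with $\vartheta$.

*The classical information bound can be unattainable.* For $0<g<1$, the efficient information of one group in the model with parameters $(\vartheta,g)$ is $1/V_g$. The classical bound is thus $(\int V_g^{-1}d\Pi)^{-1}$. Suppose that $\Pi$ is concentrated on $(0,1)$ and that $V_g$ is not $\Pi$-almost surely constant. By the Cauchy–Schwarz inequality, the first term in (15) is at least the classical bound, with strict inequality if $b=0$. If $b\ne0$, the second term is positive. Hence $D^*$ is strictly larger than the classical bound. By Theorem 3.7, no estimator attains the classical bound uniformly near $\Pi$.

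## 5. Concluding remarks

Under (a1)–(a4), the matrix $D^*$ gives the exact local asymptotic minimax risk in model (1). The estimator (12) attains this risk at all limit points simultaneously. It also yields asymptotic confidence ellipsoids that are valid uniformly over the unknown components.

Compared with [7], we require Hellinger differentiability of the parametric components and uniformity of the pilot estimator. We also assume that the empirical distribution of the design converges, which always holds along a subsequence. We do not require densities for the other components.

The groups are disjoint and have a fixed size, and overlapping local components are not covered. The sequence $\bar L_N$ is determined by known quantities, but we give no explicit rate for it and make no claim about small samples.
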